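\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\ORAT}{\texttt{ORAT}}

\title{Rank Weights That Make Adversarial Training\\ with a Convex Loss Consistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outlier robust adversarial training (\ORAT) sorts the adversarial losses and averages those in a window of ranks. With the plain average, no convex loss is consistent with respect to the adversarial 0/1 loss. We ask whether some weighting of the ranks removes this obstruction. For binary classification, we determine all pairs of a bounded rank weight and a convex margin loss that are consistent on every distribution. There are exactly two families. One pairs hinge-type losses with weights that favor smaller losses. The other pairs exponential-type losses with exactly geometric weights. In particular, the loss of AdaBoost becomes adversarially consistent under an arbitrarily mild geometric discount of the large losses, whereas cross-entropy is inconsistent under every rank weighting. Both families admit distribution-free excess risk bounds. For the exponential loss the bound has cube-root order, and we prove that it is sharp.
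\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} replaces the loss of each sample by its worst value over a small ball and minimizes the average. The loss is usually a convex surrogate, such as cross-entropy. One wants the objective to be \emph{consistent}: driving it to its infimum should drive the adversarial 0/1 risk to its infimum. Without an adversary, the usual convex losses have this property \citep{bjm}. With an adversary, none of them does \citep{meunier}.

The known remedies change the loss or restrict the data. \citet{fnw} characterize the consistent losses, all of which are non-convex. \citet{frank24,frank25} obtains guarantees for convex losses under conditions on the distribution. These works all aggregate the individual losses by averaging. The \ORAT{} method of \citet{orat} exposes another design choice, because it weights each adversarial loss according to its \emph{rank}. Its weights form a window, chosen to suppress outliers. Its consistency analysis fixes the two thresholds of the window and assumes that the optimal adversarial error is zero.

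In this work, we let the rank weights be arbitrary and ask: \emph{which rank weights make which convex losses adversarially consistent?} We make no assumption on the distribution. Our contributions are the following.
\begin{itemize}
\item We characterize the consistent pairs (Theorem~\ref{thm:main}). They form a hinge family and an exponential family. The second is rigid: consistency alone forces the weights to be geometric, and it forces the minimal conditional risk of the loss to have the square-root form of AdaBoost.
\item We prove excess risk bounds for both families, with the exact constant for the exponential one (Theorem~\ref{thm:bound}). To our knowledge, these are the first distribution-free bounds for a supremum-based objective built from a convex margin loss.
\item We show that the rigidity is caused by the adversary. Without perturbations, every calibrated convex loss is consistent under every strictly increasing rank weight (Proposition~\ref{prop:clean}).
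\end{itemize}

\section{Background}

\textbf{Adversarial Training}. Fix a norm on $\mathbb R^d$, $d\ge1$, and let $\mathcal B_\epsilon(\x)$ be the closed ball of radius $\epsilon$ around $\x$. Let $(\x,y)$ follow a Borel distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$. Throughout, a \emph{loss} is a convex, non-increasing, non-constant function $\ell:\mathbb R\to[0,\infty)$ with $\ell(+\infty)=0$. For a Borel function $f:\mathbb R^d\to\mathbb R$, the adversarial loss and the adversarial 0/1 risk are
\[
\tilde\ell(f,\x,y)=\sup_{\tilde\x\in\mathcal B_\epsilon(\x)}\ell(yf(\tilde\x)),\qquad
\R_0(f)=\Pr\big[yf(\tilde\x)\le0\text{ for some }\tilde\x\in\mathcal B_\epsilon(\x)\big].
\]
Events of this form are analytic, hence measurable for the completion of $\mathcal D$. Our results also hold if $f=0$ is assigned to one class instead of being counted as an error. Put $\R_0^*=\inf_f\R_0(f)\le1/2$. We use one result from the literature: for every $\mathcal D$, this infimum is attained by a Borel function $h:\mathbb R^d\to\{\pm1\}$ \citep[Theorem~1]{fnw}.

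\textbf{Rank-based Learning}. Let $\tilde\ell_{[1]}\ge\dots\ge\tilde\ell_{[n]}$ be the sorted adversarial losses of a training set. \ORAT{} minimizes $\frac1{k-m}\sum_{i=m+1}^k\tilde\ell_{[i]}$, the average of ranked range of \citet{aorr}. General weighted sums of sorted losses have been studied without an adversary \citep{khim,maurer}.

\textbf{Adversarial Consistency}. The minimal conditional risk of $\ell$ is
\[
C_\ell(\eta)=\inf_{t\in\mathbb R}\{\eta\ell(t)+(1-\eta)\ell(-t)\}.
\]
For the plain average, \citet{fnw} prove that consistency is equivalent to $C_\ell(1/2)<\ell(0)$, which convexity rules out. The obstruction is a tie between the labels. At a tie, $f$ can oscillate around zero at negligible surrogate cost and misclassify both labels. Appendix~\ref{app:related} discusses further work.

\section{Method}

A \emph{rank weight} is a bounded measurable function $w\ge0$ on $(0,1)$ with integral one, taken up to null sets. Small arguments correspond to large losses. Let $g(u)=\int_0^uw$, and let $q_f$ be the non-increasing quantile function of $\tilde\ell(f,\x,y)$. The objective we study is
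\begin{equation}\label{eq:risk}
\R(f)=\int_0^1w(u)q_f(u)\,du=\int_0^\infty g\big(\Pr[\tilde\ell(f,\x,y)>\lambda]\big)\,d\lambda,
\qquad \R^*=\inf_f\R(f).
\end{equation}
For an empirical distribution it equals $\sum_i\big(g(\frac in)-g(\frac{i-1}n)\big)\tilde\ell_{[i]}$. A constant $w$ gives ordinary adversarial training, and a normalized indicator of an interval gives \ORAT.

The \emph{geometric weights} with parameter $c>0$ are
\begin{equation}\label{eq:geo}
w(u)=\frac{ce^{cu}}{e^c-1},\qquad g(u)=\frac{e^{cu}-1}{e^c-1}.
\end{equation}
On a training set, each loss then receives $e^{c/n}$ times the weight of the next larger one. The sorting can be replaced by sampling. If $N$ is a Poisson variable of mean $c$ conditioned to be positive, then $g(u)=\mathbb E u^N$. Hence $\R(f)$ is the expected smallest adversarial loss in an i.i.d.\ batch of size $N$. This is the minimum-loss rule of \citet{shah} with a random batch size.

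\section{Analysis}

\subsection{Characterization of Consistency}

\begin{definition}[Consistency]
The pair $(w,\ell)$ is \emph{consistent} if, for every $\mathcal D$ and every sequence of Borel functions $f_n$, the convergence $\R(f_n)\to\R^*$ implies $\R_0(f_n)\to\R_0^*$.
\end{definition}

The characterization uses one property of the weight and one of the loss.

\begin{definition}[Tilted weights]
The weight $w$ is \emph{tilted} if
\[
g(r+p)+g(r-p)>2g(r)\qquad\text{for all }0<p\le r\le1/2.
\]
Then $g$ is strictly convex on $[0,1/2]$. We put $w_0=g'(0+)$, $L=\|w\|_\infty$ and $K=L/w_0\in(1,\infty]$.
\end{definition}

Every strictly increasing weight is tilted. For geometric weights, $K=e^c$.

\begin{definition}[Type of a loss]
Let $a,b\ge0$. The loss $\ell$ has \emph{type $(a,b)$ up to odds $K$} if, for some constant $c_0$,
\[
C_\ell(\eta)=c_0+2a\min\{\eta,1-\eta\}+2b\sqrt{\eta(1-\eta)}
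\qquad\text{whenever }1\le\frac{\eta}{1-\eta}<K.
\]
\end{definition}

The hinge loss $[1-t]_+$ has type $(1,0)$ and the exponential loss $e^{-t}$ has type $(0,1)$, up to any odds.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$. The pair $(w,\ell)$ is consistent if and only if one of the following holds.
\begin{itemize}
\item[\textup{(H)}] The weight is tilted, and $\ell$ has type $(a,0)$ up to odds $K$ with $a>0$.
\item[\textup{(E)}] The weight is geometric with parameter $c>0$, and $\ell$ has type $(a,b)$ up to odds $e^c$ with $b>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Tilting removes the obstruction at ties, since moving $f$ away from zero puts more weight on the label that benefits. But it creates a new obstruction. The cost of a cluster of samples now depends on the ranks it occupies, so clusters compete for ranks. Overlapping perturbation balls constrain the order of their scores, and the cheapest order may be reachable only by giving one cluster the wrong sign. Excluding this leads to a functional equation in $w$ and $\ell$, which we solve.

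\subsection{Excess Risk Bounds}

For a tilted weight and $\Delta\in[0,1]$, define
\[
\psi(\Delta)=\min\big\{g(r+p)+g([r-p]_+)-2g(r):\ 0\le r\le\tfrac12,\ \Delta\le p\le1-r\big\}.
\]
The expression being minimized is positive for $0<p\le r$ by definition. It is at least $g(2r)-2g(r)>0$ for $0<r<p$, and it equals $g(p)>0$ for $0=r<p$. By compactness, the non-decreasing function $\psi$ is positive on $(0,1]$.

\begin{theorem}\label{thm:bound}
Let $\epsilon>0$. For any $\mathcal D$ and $f$, write $r=\R_0^*$ and $\Delta=\R_0(f)-r$.

(i) In case \textup{(H)}, $\R(f)-\R^*\ge a\,\psi(\Delta)$.

(ii) In case \textup{(E)},
\begin{equation}\label{eq:sharp}
\R(f)-\R^*\ \ge\ \frac{2e^{cr}}{e^c-1}\Big[a\big(\cosh(c\Delta)-1\big)+b\Big(\sinh(c\Delta)-2\sinh\frac{c\Delta}2\Big)\Big]
\ \ge\ \frac{b\,c^3\Delta^3}{4(e^c-1)}.
\end{equation}

(iii) For every pair in case \textup{(E)} and all $0<\Delta\le r\le1/2$, the middle expression in \eqref{eq:sharp} is the infimum of $\R(f)-\R^*$ over all $\mathcal D$ and $f$ with these values of $r$ and $\Delta$.
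\end{theorem}

The proof is in Appendix~\ref{app:bound}. The objective is not an expectation, and we do not use minimax duality. Instead, we compare $f$ with functions that have the sign of an optimal classifier. In case (H) the comparison works at each margin level separately. In case (E) it requires a measure-preserving rearrangement of the levels (Lemma~\ref{lem:rearr}).

The next result, proved in Appendix~\ref{app:clean}, shows that rank weights alone do not cause the rigidity.

\begin{proposition}\label{prop:clean}
Let $\epsilon=0$. If $w$ is tilted and $\ell$ is differentiable at $0$ with $\ell'(0)<0$, then $(w,\ell)$ is consistent.
\end{proposition}

\begin{remark}
The consistent objectives have a convex individual loss but are not convex in $f$. This is unavoidable. On a single input with balanced labels we have $\R(f)=\R(-f)$, so a convex $\R$ would be minimized by $f=0$, and the tie obstruction would apply.
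\end{remark}

\section{Examples}

Table~\ref{tab:ex} applies Theorem~\ref{thm:main} to four standard losses. The type of a loss can be read off a measure $\nu$ defined in Appendix~\ref{app:prelim}: type $(a,b)$ means $\nu=a\delta_1+\frac b2\rho^{-3/2}d\rho$ on $[1,K)$. No step function is tilted, so neither the average nor any window appears in the table.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Loss & $\nu$ & Consistent rank weights\\
\midrule
Hinge $[1-t]_+$ & $\delta_1$ & exactly the tilted weights\\
Exponential $e^{-t}$ & $\frac12\rho^{-3/2}d\rho$ & exactly the geometric weights\\
Cross-entropy $\log(1+e^{-t})$ & $\rho^{-1}(1+\rho)^{-1}d\rho$ & none\\
Squared hinge $[1-t]_+^2$ & $8(1+\rho)^{-3}d\rho$ & none\\
\bottomrule
\end{tabular}
\caption{Adversarial consistency of standard convex losses.}\label{tab:ex}
\end{table}

\textbf{Hinge Loss}. For $w(u)=2u$, the objective is the expected smaller adversarial loss of two independent samples. Here $\psi(\Delta)\ge\Delta^2$, so $\R_0(f)-\R_0^*\le(\R(f)-\R^*)^{1/2}$.

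\textbf{Exponential Loss}. Geometric weights give $\R_0(f)-\R_0^*\le c^{-1}\big(4(e^c-1)(\R(f)-\R^*)\big)^{1/3}$ for every $c>0$. The constant diverges as $c\to0$, where the objective becomes ordinary adversarial training.

\textbf{Cross-entropy}. With any tilted weight, the failure is worse than a tie. Lemmas~\ref{lem:two} and~\ref{lem:solve} give a distribution on at most five labeled points for which \emph{every} minimizing sequence eventually stays a fixed amount above the optimal adversarial error.

\section{Conclusion}

Rank weighting, introduced into adversarial training to handle outliers, can also restore the consistency of convex losses. It does so for exactly two families, and cross-entropy belongs to neither. Our results concern binary labels and minimization over all Borel functions. They do not address the convergence of training algorithms. Extensions to multiclass problems and to restricted hypothesis sets are left for future work.

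\appendix
\numberwithin{equation}{section}

\section{Related Works}\label{app:related}

\textbf{Rank-based Learning}. The functional \eqref{eq:risk} is a distortion risk in the sense of \citet{yaari}. \citet{fan} and \citet{aorr} study calibration of the average top-$k$ and ranked-range losses without an adversary. \citet{khim} prove uniform convergence for general rank weights. \citet{shah} and \citet{maurer} favor small losses to gain robustness to outliers.

\textbf{Adversarial Robust Learning}. \citet{bao} and \citet{awasthi} study adversarial calibration for restricted hypothesis sets. For the plain average, \citet{frank24} relates consistency on a given distribution to uniqueness of the adversarial Bayes classifier. \citet{frank25} proves excess risk bounds that are distribution-free for the consistent non-convex losses and distribution-dependent for convex ones. \citet{scodeller} give an empirical assessment of instance reweighting in adversarial training.

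Two ingredients of our proofs are known. The oscillation around zero in Lemma~\ref{lem:tie} comes from \citet{meunier}. Submodularity of the adversarial risk and its decomposition over level sets appear in \citet{bungert}.

\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

The \emph{margin} of $(\x,y)$ is $\inf_{\tilde\x\in\mathcal B_\epsilon(\x)}yf(\tilde\x)$. For Borel $E\subset\mathbb R^d\times\{\pm1\}$, put
\[
\Pe(E)=\Pr\big[(\tilde\x,y)\in E\text{ for some }\tilde\x\in\mathcal B_\epsilon(\x)\big],\qquad
F(s)=\Pe(\{yf\le s\}).
\]
Thus $F$ is non-decreasing and $F(0)=\R_0(f)$. Let $\kappa\ge0$ be the negative of the right derivative of $\ell$. It is non-increasing, and $\ell(t)=\int_t^\infty\kappa$. For $s>0$, write
\[
J_s(v,u)=g(v)\kappa(s)+g(u)\kappa(-s).
\]
On the interval $\{s>0:\kappa(s)>0\}$, the ratio $\rho(s)=\kappa(-s)/\kappa(s)\ge1$ is non-decreasing. Let $\nu$ be the image of $\kappa(s)\,ds$ under $\rho$. It is a measure on $[1,\infty)$ of mass $\ell(0)$.

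\begin{lemma}\label{lem:rep}
(i) $\R(f)=\int_0^\infty J_s(F(s),F(-s))\,ds$.

(ii) $\ell$ has type $(a,b)$ up to odds $K$ if and only if $\nu=a\delta_1+\frac b2\rho^{-3/2}d\rho$ on $[1,K)$. In that case $c_0=\ell(0)-a-b$.
\end{lemma}
\begin{proof}
If $\ell(s)>0$, then $\tilde\ell>\ell(s)$ exactly when the margin is less than $s$. This has probability $F(s)$ for all but countably many $s$. Substituting $\lambda=\ell(s)$ in \eqref{eq:risk} gives (i).

Let $\theta=\eta/(1-\eta)\ge1$. The infimum defining $C_\ell(\eta)$ may be restricted to $t\ge0$, where
\[
\theta\ell(t)+\ell(-t)=\ell(0)+\int_0^t\kappa(-s)\,ds+\int_t^\infty\theta\kappa(s)\,ds.
\]
Since $\kappa(-s)-\theta\kappa(s)$ is non-decreasing, $(1+\theta)C_\ell(\eta)=\ell(0)+\int\min\{\theta,\rho\}\,d\nu(\rho)$. Type $(a,b)$ says that this equals $c_0(1+\theta)+2a+2b\sqrt\theta$ on $[1,K)$. Comparing values at $1$ and right derivatives, this is equivalent to $\ell(0)=c_0+a+b$ together with $\nu((\theta,\infty))=c_0+b\theta^{-1/2}$ on $[1,K)$. This gives (ii).
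\end{proof}

\begin{lemma}\label{lem:select}
Let $v_0\le\dots\le v_N$ and $u_0\ge\dots\ge u_N=0$ lie in $[0,1]$. With $s_0=0$ and $s_{N+1}=\infty$,
\[
\inf_{0<s_1\le\dots\le s_N<\infty}\ \sum_{j=0}^N\int_{s_j}^{s_{j+1}}J_s(v_j,u_j)\,ds=\int_0^\infty\min_jJ_s(v_j,u_j)\,ds.
\]
The last integrand is at most $\kappa(s)$.
\end{lemma}
\begin{proof}
The inequality $\ge$ is clear, and $J_s(v_N,0)\le\kappa(s)$. For $i<j$, the difference $J_s(v_j,u_j)-J_s(v_i,u_i)$ is non-increasing in $s$. So the largest minimizing index is non-decreasing in $s$. Use this index on $[1/n,n]$, the index $0$ before, and the index $N$ after. The extra cost is at most $2\kappa(-1)/n+\ell(n)$, which tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Sufficiency follows from Theorem~\ref{thm:bound}, whose proof is independent of this subsection. Necessity takes three lemmas.

It suffices to construct counterexamples on the real line with $\epsilon=1$. Indeed, take a unit vector $\mathbf e$ and a linear functional $\pi$ of dual norm one with $\pi(\mathbf e)=1$. For a distribution on $\mathbb R\mathbf e$, restricting a function to that line increases neither risk. Conversely, extending a function $f$ on the line to $f\circ\pi$ preserves both risks. We then rescale.

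A \emph{site} $v\in[0,1]$ consists of a positive sample at $v+1$ and a negative sample at $v-1$. Their balls are $[v,v+2]$ and $[v-2,v]$. Their margins are at most $f(v)$ and $-f(v)$, with equality when $f$ is non-decreasing. All mass not assigned to sites is placed at the point $5$ with label $+1$.

\begin{lemma}\label{lem:tie}
If $(w,\ell)$ is consistent, then $w$ is tilted and $\nu([1,K))>0$.
\end{lemma}
\begin{proof}
Suppose that the conclusion fails. We first find $0<p_0\le r\le1/2$ such that, for almost every $s>0$,
\begin{equation}\label{eq:tie}
J_s(r+p,r-p)\ge J_s(r+p_0,r-p_0)\qquad(0\le p\le p_0).
\end{equation}
If $w$ is not tilted, then for some $r$ the function $p\mapsto g(r+p)+g(r-p)$ has a minimizer $p_0>0$ on $[0,r]$. Since $\kappa(-s)\ge\kappa(s)$, this gives \eqref{eq:tie}. If $w$ is tilted and $\nu([1,K))=0$, then $w_0\kappa(-s)\ge L\kappa(s)$ almost everywhere. So $J_s(r+p,r-p)$ is non-increasing in $p$, and we take $p_0=r=1/2$.

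Spread sites over $[0,r]$, with Lebesgue measure for each label. Then $\R_0^*=r$. For any $f$ and $s>0$, let $p=|\{v\in[0,r]:|f(v)|<s\}|$. Then $F(s)\ge r+p$ and $F(-s)\ge r-p$. Therefore
\[
\R^*\ge\int_0^\infty\min_{p_0\le p\le r}J_s(r+p,r-p)\,ds.
\]
Take a grid $p_0<\dots<p_N=r$. Consider the non-decreasing functions that vanish on $(-\infty,p_0]$ and take positive constant values on each $(p_{j-1},p_j]$ and on $(r,\infty)$. As $s$ grows, $(F(s),F(-s))$ runs through the pairs $(r+p_j,r-p_j)$ and then $(1,0)$. By Lemma~\ref{lem:select} and dominated convergence as the grid is refined, such functions approach the lower bound above. So they contain a minimizing sequence.

Replace their zero values by $\delta$ on $(-\infty,p_0/2]$ and by $-\delta$ on $(p_0/2,p_0]$, where $\delta>0$ is below all their positive values. Both margins at every site in $[0,p_0]$ become $-\delta$, and no other margin changes. So $\R$ grows by at most $\ell(-\delta)-\ell(0)$, while $\R_0=r+p_0$. Letting $\delta\to0$ along the sequence contradicts consistency.
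\end{proof}

For $0<r<1/2$ and $\alpha,\beta\in[0,r]$ with $\alpha+\beta\ge r$, define
\[
G_r(\alpha,\beta)=\int_0^\infty\min\big\{J_s(r,r),\,J_s(r+\alpha,\beta),\,J_s(2r,0)\big\}\,ds.
\]

\begin{lemma}\label{lem:two}
If $G_r(\alpha,\beta)>G_r(\beta,\alpha)$, there is a distribution on at most five labeled points for which every minimizing sequence of $\R$ satisfies $\liminf_n\R_0(f_n)>\R_0^*$.
\end{lemma}
\begin{proof}
Let $0<\delta<1-2r$. Give site $0$ positive mass $\alpha+\delta$ and negative mass $r-\beta$. Give site $1$ positive mass $r-\alpha$ and negative mass $\beta$. The constant classifier $+1$ shows that $\R_0^*\le r$.

Suppose that $\R_0(f)<r+\delta$. At least one label is misclassified at site $1$, which costs at least $\min\{r-\alpha,\beta\}=r-\alpha$. So the positive sample of site $0$ is classified correctly, that is, $f>0$ on $[0,2]$. Put $t_1=\inf_{[0,2]}f$ and $t_2=f(1)$, so that $0\le t_1\le t_2$. The four margins, in the order above, are at most $t_1,-t_1,t_2,-t_2$. Hence $(F(s),F(-s))$ dominates $(r,r)$, $(r+\alpha,\beta)$ and $(2r,0)$ on $(0,t_1)$, $(t_1,t_2)$ and $(t_2,\infty)$, respectively. Thus $\R(f)\ge G_r(\alpha,\beta)$.

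Now let $0<s_1\le s_2\le s_3$. Consider the function equal to $-s_2$ on $(-\infty,0]$, to $-s_1$ on $(0,3]$, and to $s_3$ on $(3,\infty)$. Its pair $(F(s),F(-s))$ runs through
\[
(r+\delta,r+\delta),\qquad(r+\beta+\delta,\alpha+\delta),\qquad(2r+\delta,0),\qquad(1,0).
\]
Lemma~\ref{lem:select} and dominated convergence give $\limsup_{\delta\to0}\R^*\le G_r(\beta,\alpha)$. For small $\delta$ we thus have $\R^*<G_r(\alpha,\beta)$, so every minimizing sequence eventually has $\R_0\ge r+\delta$.
\end{proof}

\begin{lemma}\label{lem:solve}
Suppose that $w$ is tilted, that every $G_r$ is symmetric, and that $\nu((1,K))>0$. Then \textup{(E)} holds.
\end{lemma}
\begin{proof}
Write $w=g'$ wherever the derivative exists. Call $r\in(0,1/2)$ \emph{regular} if $g$ is differentiable at $r$ and $2r$. Almost every $r$ is regular, and then $w(r)>0$ by strict convexity. Put
\[
\theta=\theta(r)=\frac{g(2r)-g(r)}{g(r)}>1.
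\]

\emph{Step 1: a first-order identity.} Let $H(\rho)=\min\{(1+\rho)g(r),g(2r)\}$. The two entries agree at $\rho=\theta$. Levels with $\kappa(s)=0$ contribute nothing to $G_r$, so
\[
G_r(\alpha,\beta)=\int H\,d\nu-\int\big[H(\rho)-g(r+\alpha)-\rho g(\beta)\big]_+d\nu(\rho).
\]
Fix a regular $r$ and $\lambda\in[0,1]$. Symmetry at $\alpha=r-\lambda\beta$ gives
\[
\int\big[H(\rho)-g(2r-\lambda\beta)-\rho g(\beta)\big]_+d\nu=\int\big[H(\rho)-g(r+\beta)-\rho g(r-\lambda\beta)\big]_+d\nu.
\]
Divide by $\beta\le r/2$. The left integrand is then at most $L$. The right one is at most $L\rho$ and vanishes for $\rho\ge1/g(r/2)$. Dominated convergence as $\beta\downarrow0$ yields
\begin{equation}\label{eq:first}
\int_{[\theta,\infty)}[\lambda w(2r)-\rho w_0]_+\,d\nu=w(r)\int_{(1,\theta]}[\lambda\rho-1]_+\,d\nu\qquad(0\le\lambda\le1).
\end{equation}

Suppose that $w_0=0$, and take a regular $r<1/4$, so that $w(2r)>0$. The left side of \eqref{eq:first} is linear in $\lambda$, and the right side vanishes for $\lambda\le1/\theta$. So both vanish identically. This gives $\nu((1,\infty))=0$, a contradiction. Hence $w_0>0$.

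\emph{Step 2: reflections.} Put $t=t(r)=\log\theta(r)$ and $\omega=\omega(r)=\log(w(2r)/w_0)$. The function $t$ is positive, bounded and continuous, and $t(0+)=0$ because $w_0>0$. Let $\bar t=\sup_{r<1/2}t(r)$. The values of $t$ at regular points are dense in $(0,\bar t)$.

Let $\mu$ be the image of $\sqrt\rho\,\nu|_{(1,\infty)}$ under $\log$. A finite measure on $(0,1)$ is determined by its integrals of $z\mapsto[\lambda-z]_+$, $0\le\lambda\le1$. So \eqref{eq:first} says that the image of $w(2r)\nu|_{[\theta,e^\omega)}$ under $z=\rho e^{-\omega}$ equals the image of $w(r)\rho\,\nu|_{(1,\theta]}$ under $z=1/\rho$. Multiply both measures by $\sqrt z$ and apply $-\log$. For all Borel $B\subset(0,\infty)$ we obtain
\begin{equation}\label{eq:refl}
\sqrt{w_0w(2r)}\ \mu\big((\omega-B)\cap[t,\omega)\big)=w(r)\,\mu\big(B\cap(0,t]\big).
\end{equation}
The left side is zero if $\omega\le t$, including when $w(2r)=0$. Let $\Sigma$ be the support of $\mu$ in $(0,\infty)$. Taking for $B$ small intervals gives
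\begin{equation}\label{eq:supp}
\omega-\big(\Sigma\cap(0,t)\big)\subset\Sigma\cap[t,\omega),\qquad
\omega-\big(\Sigma\cap(t,\omega)\big)\subset\Sigma\cap(0,t].
\end{equation}

\emph{Step 3: $\inf\Sigma=0$.} By assumption, $t_0=\inf\Sigma<\log K$. Suppose that $t_0>0$. Let $u_0$ be the largest number such that $w\le w_0e^{t_0}$ almost everywhere on $(0,u_0)$. Then $0<u_0<1$. Since $g(u_0/2)>w_0u_0/2$, we have $t(u_0/2)<t_0$. By continuity of $t$ and maximality of $u_0$, some regular $r$ slightly above $u_0/2$ satisfies $t(r)<t_0<\omega(r)$. The second inclusion in \eqref{eq:supp} then gives a point of $\Sigma$ below $t_0$, a contradiction. In particular, the first inclusion now shows that $\omega>t$ for every regular $r$.

\emph{Step 4: $\omega=2t$.} Call a component of $(0,\infty)\setminus\Sigma$ a \emph{gap}. Suppose that some gap $(z_1,z_2)$, possibly unbounded, has $z_1\le\bar t$. Replace it by the leftmost gap that is at least as long. By Step 3, $z_1>0$, so $z_1\in\Sigma$. Choose $z_0\in\Sigma\cap(0,z_1)$ and a regular $r$ with
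\[
\max\{z_0,z_1-z_0\}<t(r)<z_1.
\]
The first inclusion in \eqref{eq:supp} gives $\omega\ge t+z_0>z_1$. Together with Step 3, it also shows that $\Sigma$ accumulates at $\omega$ from the left. Hence $\omega>z_2$. The second inclusion gives $\omega-z_1\le t<z_1$. By \eqref{eq:refl}, the interval $(\omega-z_2,\omega-z_1)$ is $\mu$-null. It lies to the left of our gap and has the same length, a contradiction.

So $\Sigma$ accumulates from both sides at every point of $(0,\bar t]$. For each regular $r$, the two inclusions now give $\omega-t\ge t$ and $\omega-t\le t$. Thus
\begin{equation}\label{eq:double}
w(2r)=w_0\theta(r)^2.
\end{equation}
The right side is continuous and $g$ is Lipschitz, so $g$ is $C^1$ on $(0,1)$. Hence every $r\in(0,1/2)$ is regular, and $\omega$ takes every value in $(0,2\bar t)$.

\emph{Step 5: $\mu$ is uniform.} With $\gamma=w(r)/\sqrt{w_0w(2r)}>0$, identity \eqref{eq:refl} now reads
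\begin{equation}\label{eq:refl2}
\mu(\omega-B)=\gamma\,\mu(B)\qquad\text{for }B\subset(0,\omega/2].
\end{equation}
An atom at $z<2\bar t$ would give atoms at $\omega-z$ for all $\omega\in(z,2\bar t)$, which is impossible. So $\Phi(z)=\mu((0,z])$ is continuous and positive on $(0,2\bar t)$, and
\begin{equation}\label{eq:phi}
\Phi(\omega)-\Phi(\omega-z)=\gamma_\omega\Phi(z)\qquad(0<z\le\omega/2,\ \omega<2\bar t).
\end{equation}
Here $\gamma_\omega=\Phi(\omega)/\Phi(\omega/2)-1$ is positive and continuous in $\omega$.

The monotone function $\Phi$ is differentiable at some $\omega$. By \eqref{eq:phi}, the finite limit $n_0=\lim_{z\downarrow0}\Phi(z)/z$ therefore exists. Applying \eqref{eq:phi} again, $\Phi$ has left derivative $n_0\gamma_\omega$ at every $\omega$. A continuous function with a continuous left derivative is $C^1$. Since $\Phi$ is not constant, $n_0>0$ and $\Phi'>0$. Differentiating \eqref{eq:phi} in $z$ at $z=\omega/2$ gives $\gamma_\omega=1$. Hence $\mu$ is $n_0$ times Lebesgue measure on $(0,2\bar t)$, and \eqref{eq:refl2} gives $\gamma=1$ for every $r$.

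\emph{Step 6: the weights.} We have shown that $w(r)^2=w_0w(2r)$. By \eqref{eq:double}, $w(r)=w_0\theta(r)$. So $w$ is $C^1$ on $(0,1/2)$, and
\[
w_0\,g(2r)=g(r)\big(w_0+w(r)\big).
\]
Differentiating gives $2w^2=w(w_0+w)+gw'$, that is, $\big((w-w_0)/g\big)'=0$. So $w=w_0+cg$ on $(0,1/2)$, and $c>0$ because $\theta>1$. Thus $w(u)=w_0e^{cu}$ on $(0,1/2)$, and the relation $w(2r)=w(r)^2/w_0$ extends this to $(0,1)$.

Finally, $t(r)=cr$, so $2\bar t=c$. Step 5 then says that $\nu=n_0\rho^{-3/2}d\rho$ on $(1,e^c)$. By Lemma~\ref{lem:rep}, (E) holds with $a=\nu(\{1\})$ and $b=2n_0$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $(w,\ell)$ be consistent. By Lemma~\ref{lem:tie}, $w$ is tilted and $\nu([1,K))>0$. By Lemma~\ref{lem:two}, every $G_r$ is symmetric. If $\nu((1,K))=0$, then (H) holds by Lemma~\ref{lem:rep}. Otherwise (E) holds by Lemma~\ref{lem:solve}.
\end{proof}

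\subsection{Proof of Theorem \ref{thm:bound}}\label{app:bound}

The first lemma reduces an arbitrary distribution and function to two monotone functions of one variable. It holds for all $\epsilon\ge0$.

\begin{lemma}\label{lem:uncross}
Fix $\mathcal D$ and $f$, and let $r=\R_0^*$. There are non-decreasing functions $X,Y$ on $[-\infty,\infty]$, vanishing at $-\infty$, with $Y\le X\le1-r$ and $Y\le r$, such that
\begin{gather}
F(s)\ge r+X(s)-Y(-s)\qquad(s\in\mathbb R),\label{eq:lower}\\
\R^*\le\int_0^\infty\underline J(s)\,ds,\qquad\text{where }\ \underline J(s)=\inf_tJ_s\big(r+X(t),r-Y(t)\big)\le\kappa(s).\label{eq:upper}
\end{gather}
In particular, $F(s)+F(-s)\ge2r$.
\end{lemma}
\begin{proof}
The set function $\Pe$ is monotone and additive over the two labels. It is also submodular: the event associated with a union is the union of the events, and the event associated with an intersection is contained in their intersection.

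Let $h$ be an optimal $\{\pm1\}$-valued classifier and $E=\{(\x,y):y\ne h(\x)\}$, so $\Pe(E)=r$. Let $Z_t=\{\x:h(\x)f(\x)\le t\}$, which we identify with $Z_t\times\{\pm1\}$. Define
\[
X(t)=\Pe(E\cup Z_t)-r,\qquad Y(t)=r-\Pe(E\setminus Z_t).
\]
Setting $h$ to $+1$ on $Z_t$, or to $-1$ on $Z_t$, gives two classifiers whose risks sum to $\Pe(E\cup Z_t)+\Pe(E\setminus Z_t)$. This sum is at least $2r$, so $X\ge Y$. The other listed properties of $X$ and $Y$ are immediate.

The set $E_s=\{yf\le s\}$ satisfies $E_s\cup E=E\cup Z_s$ and $E_s\cap E\supset E\setminus Z_{-s}$. Submodularity gives \eqref{eq:lower}. Adding \eqref{eq:lower} at $s$ and $-s$ gives the last assertion.

Take $-\infty=t_0<\dots<t_N=\infty$ and $0<s_1\le\dots\le s_N$. Let $f'=s_jh$ on $Z_{t_j}\setminus Z_{t_{j-1}}$. For $s_j<s<s_{j+1}$, we have $\{yf'\le s\}=E\cup Z_{t_j}$ and $\{yf'\le-s\}=E\setminus Z_{t_j}$. Since $Y(\infty)=r$, Lemma~\ref{lem:select} gives
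\[
\R^*\le\int_0^\infty\min_jJ_s\big(r+X(t_j),r-Y(t_j)\big)\,ds.
\]
Let the $t_j$ exhaust a countable set whose image is dense in the range of $(X,Y)$. Dominated convergence gives \eqref{eq:upper}.
\end{proof}

The second lemma is the inequality behind the exponential family.

\begin{lemma}\label{lem:rearr}
Let $S>0$ and $0\le D\le2S$. Let $\Gamma\subset[0,S]\times[1,\infty)$ contain the point $(0,1)$, and put
\[
M(\tau)=\inf_{(z,\phi)\in\Gamma}\phi\cosh(z-\tau).
\]
For $\tau\in(0,S)$, let $(z_\pm(\tau),\phi_\pm(\tau))\in\Gamma$, where $z_+$ is non-decreasing, $z_-$ is non-increasing, and $z_-\le z_+$. Suppose that a measurable function $I$ satisfies
\[
I(\tau)\ge\phi_+\phi_-\cosh(z_+-z_--\tau)\qquad\text{and}\qquad I(\tau)\ge\cosh([D-\tau]_+).
\]
Then $\int_0^S(I-M)\,d\tau\ge\sinh D-2\sinh(D/2)$.
\end{lemma}
\begin{proof}
Fix $\lambda>0$. Let $T=\{\tau\in(0,S):I(\tau)<\cosh\lambda\}$ and $U=\{\tau\in\mathbb R:M(\tau)<\cosh\lambda\}$. We will prove that
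\begin{equation}\label{eq:level}
|U\cap[0,S]|-|T|\ge\big[\min\{\lambda,D-\lambda\}\big]_+.
\end{equation}
Since $I,M\ge1$, the layer-cake formula then gives
\[
\int_0^S(I-M)\,d\tau\ge\int_0^D\min\{\lambda,D-\lambda\}\sinh\lambda\,d\lambda=\sinh D-2\sinh(D/2).
\]

As $(0,1)\in\Gamma$, we have $|U\cap[0,S]|\ge\min\{\lambda,S\}$. Since $D/2\le S$, this proves \eqref{eq:level} when $T$ is empty. Assume that it is not.

For $\tau\in T$, put $\xi=z_+-z_--\tau$, and define $\varrho_\pm>0$ by $\phi_\pm\cosh\varrho_\pm=\cosh\lambda$. Then $|\xi|<\varrho_\pm\le\lambda$. The set $U$ is open and contains the open intervals of radius $\varrho_\pm$ around $z_\pm$. Define
\[
V(\tau)=\tau-\big|[z_-,z_+]\setminus U\big|=\big|[z_-,z_+]\cap U\big|-\xi.
\]

\emph{The map $V$ preserves the measure of $T$.} The shift $\tau-V(\tau)$ is non-decreasing. On $T$ it depends only on the components of $U$ that contain $z_-$ and $z_+$, so it takes countably many values. It therefore suffices to show that $V$ is injective on $T$.

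Let $\tau_1<\tau_2$ lie in $T$. If their shifts agree, then $V(\tau_1)<V(\tau_2)$. Otherwise, one of the intervals $[z_+(\tau_1),z_+(\tau_2)]$ and $[z_-(\tau_2),z_-(\tau_1)]$ contains a point outside $U$. That point separates the two subintervals of $U$ centered at its endpoints. So this interval meets $U$ in measure greater than $|\xi(\tau_1)|+|\xi(\tau_2)|$. The second formula for $V$ again gives $V(\tau_1)<V(\tau_2)$. Hence $|V(T)|=|T|$.

\emph{Upper bound: $V\le|U\cap[0,S]|$.} This is clear if $\xi\ge0$. If $\xi<0$, then $U\cap[0,S]$ contains intervals of lengths $\min\{|\xi|,z_-\}$ and $\min\{|\xi|,S-z_+\}$ on the two sides of $[z_-,z_+]$. Their total length is at least $|\xi|$, because $z_-+S-z_+=S-\tau+|\xi|$.

\emph{Lower bound: $V\ge\min\{\tau,\lambda\}$.} If $[z_-,z_+]\subset U$, then $V=\tau$. Otherwise $V\ge\varrho_++\varrho_--|\xi|$. Since $\tau\in T$,
\[
\cosh\varrho_+\cosh\varrho_-=\frac{\cosh^2\lambda}{\phi_+\phi_-}\ge\cosh\lambda\cosh\xi.
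\]
On $[|\xi|,\lambda]$, the convex function $\log\cosh$ lies below its chord, which has positive slope. Taking logarithms therefore gives $\varrho_++\varrho_-\ge\lambda+|\xi|$, so $V\ge\lambda$.

The second assumption on $I$ gives $\tau>[D-\lambda]_+$ on $T$. Thus $V(T)$ lies between $[\min\{\lambda,D-\lambda\}]_+$ and $|U\cap[0,S]|$. This proves \eqref{eq:level}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(i) and (ii)]
Put $\mathcal E(s)=J_s(F(s),F(-s))-\underline J(s)$. By Lemmas~\ref{lem:rep} and~\ref{lem:uncross},
\[
\R(f)-\R^*\ge\int_0^\infty\mathcal E(s)\,ds.
\]
Let $\sigma_0$ be the supremum of the $s>0$ with $\kappa(s)>0$ and $\rho(s)=1$, or $0$ if there are none. Define $\sigma_1$ in the same way with $\rho(s)<K$. For $s>0$, write $p=F(s)-r$. Then $\Delta\le p\le1-r$ and $F(-s)\ge[r-p]_+$. We treat three ranges of $s$.

\emph{1. The range $s<\sigma_0$.} Here $\kappa(-s)=\kappa(s)$. Choosing $t=-\infty$ in $\underline J$ gives
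\[
\mathcal E(s)\ge\kappa(s)\big(g(r+p)+g([r-p]_+)-2g(r)\big).
\]
Since $\int_0^{\sigma_0}\kappa=\nu(\{1\})=a$, this range contributes at least $a\psi(\Delta)$. In case (E), put $A=e^{cr}/(e^c-1)$. The bracket is then at least $2A(\cosh(cp)-1)$, so the range contributes at least $2Aa(\cosh(c\Delta)-1)$.

\emph{2. The range $s>\sigma_1$.} Here $w_0\kappa(-s)\ge L\kappa(s)$. Put $\delta=Y(-s)\le Y(s)$. By \eqref{eq:lower} and $X\ge Y$,
\[
F(s)\ge r+X(s)-\delta,\qquad F(-s)\ge r-Y(s)+\delta.
\]
The last expression lies in $[0,1/2]$, where $w\ge w_0$. Choosing $t=s$ in $\underline J$ gives $\mathcal E(s)\ge\delta\big(w_0\kappa(-s)-L\kappa(s)\big)\ge0$.

In case (H) we have $\sigma_0=\sigma_1$, and (i) follows.

\emph{3. The range $\sigma_0<s<\sigma_1$ in case \textup{(E)}.} By Lemma~\ref{lem:rep}, the non-decreasing map $\tau=\frac12\log\rho(s)$ sends $\kappa(s)\,ds$ to $be^{-\tau}d\tau$ on $(0,c/2)$. Both measures have positive densities, so the map is an increasing bijection. Write $s=s(\tau)$ for its inverse. Substituting \eqref{eq:geo} gives
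\[
\int_{\sigma_0}^{\sigma_1}\mathcal E(s)\,ds=2Ab\int_0^{c/2}(I-M)\,d\tau,
\]
where
\[
I(\tau)=\tfrac12\big(e^{c(F(s)-r)-\tau}+e^{c(F(-s)-r)+\tau}\big),\qquad
M(\tau)=\inf_t\tfrac12\big(e^{cX(t)-\tau}+e^{-cY(t)+\tau}\big).
\]
Put $z=c(X+Y)/2\in[0,c/2]$ and $\phi=e^{c(X-Y)/2}\ge1$. Then $M(\tau)=\inf_t\phi(t)\cosh(z(t)-\tau)$, and $(z,\phi)=(0,1)$ at $t=-\infty$. Let $z_\pm=z(\pm s(\tau))$ and $\phi_\pm=\phi(\pm s(\tau))$.

Inequality \eqref{eq:lower} gives $I\ge\phi_+\phi_-\cosh(z_+-z_--\tau)$. The bound $F(-s)\ge r-p$ gives $I\ge\cosh(cp-\tau)\ge\cosh([c\Delta-\tau]_+)$. Lemma~\ref{lem:rearr} applies with $S=c/2$ and $D=c\Delta$. So this range contributes at least $2Ab\big(\sinh(c\Delta)-2\sinh(c\Delta/2)\big)$.

Adding the three ranges proves the first inequality in \eqref{eq:sharp}. The second follows from the Taylor series, which gives $\sinh D-2\sinh(D/2)\ge D^3/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}(iii)]
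Take three inputs with disjoint balls. Give each label mass $\Delta$ at the first and mass $r-\Delta$ at the second. Give the label $+1$ mass $1-2r$ at the third, and omit any input of mass zero. Then $\R_0^*=r$.

To bound $\R(f)$ from below, replace $f$ on each ball by its value at the center, and replace the loss at the third input by zero. Order the two balanced inputs by increasing $|f|$. In this order they split $[0,r]$ into intervals of lengths $\Delta$ and $r-\Delta$. An input with interval $[p,p']$ and $|f|=t$ contributes $P\ell(t)+Q\ell(-t)$, where
\[
P=g(r+p')-g(r+p),\qquad Q=g(r-p)-g(r-p').
\]
With $A=e^{cr}/(e^c-1)$, we have $P/Q=e^{c(p+p')}\in[1,e^c)$ and $\sqrt{PQ}=2A\sinh(c(p'-p)/2)$. The infimum of the contribution over $t\ge0$ is therefore
\[
c_0(P+Q)+2aQ+2b\sqrt{PQ}.
\]
These infima sum to $c_0g(2r)+2ag(r)+4Ab\big(\sinh\frac{c\Delta}2+\sinh\frac{c(r-\Delta)}2\big)$ in either order. So this sum is a lower bound on $\R^*$.

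Let $f_n$ take exactly the two values $\pm1/n$ on the first ball. On the second ball, let it take a constant value of at least $1/n$ that is asymptotically optimal for the interval $[\Delta,r]$. Let it equal $n$ elsewhere. Then $\R_0(f_n)=r+\Delta$. For the interval $[0,\Delta]$ we have $P=A(e^{c\Delta}-1)$ and $Q=A(1-e^{-c\Delta})$. Using $\ell(0)=c_0+a+b$, we obtain
\begin{align*}
\limsup_n\R(f_n)-\R^*&\le(P+Q)\ell(0)-c_0(P+Q)-2aQ-2b\sqrt{PQ}\\
&=a(P-Q)+b\big(P+Q-2\sqrt{PQ}\big).
\end{align*}
This is the middle expression in \eqref{eq:sharp}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:clean}}\label{app:clean}

\begin{proof}
Let $h$ be a Bayes classifier and $r=\R_0^*$. Suppose that $\R_0(f)\ge r+\Delta$ with $\Delta>0$. For $\sigma>0$, put $f'=h\max\{|f|,\sigma\}$, and let $F'$ be the analogue of $F$ for $f'$.

Condition on $\x$. If $|f(\x)|\ge\sigma$, both margins have absolute value $|f(\x)|$, and that of $f'$ is no more likely to be negative. Otherwise both margins lie in $[-\sigma,\sigma]$. Hence $F'(s)\le F(s)$ for $|s|>\sigma$.

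For $0<s<\sigma$ we have $F'(\pm s)=r$, while $F(s)\ge r+\Delta$ and $F(s)+F(-s)\ge2r$. Therefore
\[
J_s(F(s),F(-s))-J_s(r,r)\ge\kappa(\sigma)\psi(\Delta)-\big(\kappa(-\sigma)-\kappa(\sigma)\big).
\]
The function $\kappa$ is continuous and positive at $0$. So the right side is positive for some $\sigma$ that depends only on $w$, $\ell$ and $\Delta$. Integrating over $(0,\sigma)$ bounds $\R(f)-\R^*$ from below by a positive constant that does not depend on $f$.
\end{proof}

\end{document}
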